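\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[titletoc,title]{appendix}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}

\title{Calibration of the Return-to-Baseline e-process\\ via a Second-Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the finite-sample bound of Regis and Serra for the calibration error of their Return-to-Baseline (RtB) e-process, and give a short proof of it. The calibration averages over subsets of sampling times. This reduces the variance so much that a crude convexity estimate for the fitted quantiles can replace the limit theory of regression quantiles. The resulting bound is also sharper: it has no exponential term and does not depend on the number of quantile levels. Like the original proof, ours treats the density bounds as fixed and the measurements within a period as independent. The original statement omits the latter condition, and a separate example shows that it is false under unrestricted dependence.\\

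\noindent\textit{Key words and phrases.}
cross-validation, e-process, Efron--Stein inequality, quantile regression, return-to-baseline.
\end{abstract}

\section{Introduction}

When a monitored signal is perturbed by an intervention, one would like to know when it resumes its earlier behaviour. \citet{RS} propose a sequential test for such a \emph{return to baseline} (RtB). They fit quantile curves to $n$ baseline periods of $p$ measurements each, score every later period against these curves, and divide the score by a constant computed from held-out baseline periods. The error control of the test rests on their Theorem~1, which says that the expectation of the normalised score cannot exceed $1$ by much.

Their proof, the only one that we know of, splits the error into three terms and bounds a tail probability for each. It introduces an event on which all fitted curves lie in tubes around the true ones, controls the observations that fall near the curves, and tunes the width of the tubes. Its hardest ingredient is a mean squared error of order $d/(np)$ for the $d$ fitted spline coefficients, for which it appeals to the central limit theorem for regression quantiles. A finite-sample version of that rate, with growing $d$ and a model that is only approximately correct, would need a substantial argument of its own.

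Our proof does not use this rate. The score is computed on $s$ sampling times drawn at random out of $p$, so after averaging over the draw one measurement can move it by at most $s/p$. Its variance is thus of order $s^2/p$, \emph{whatever curves were fitted}. This already proves the theorem unless $n$ exceeds $(48sp)^2$. For larger $n$, the same factor $1/p$ lets us work with an estimation error as large as $p(n^{-1/2}+d^{-\beta})$, where $\beta$ is the smoothness, and such a bound can be read off from the first-order condition of the fit.

The general scheme comes from work on cross-validation. The comparison of a cross-validated average with a single hold-out is in \citet{BKL}. The comparison with a fixed score through a conditional variance is in \citet[Theorem~3]{BBJM}, which is the closest precedent for our decomposition. The variance reduction is the familiar one for U-statistics \citep{Hoe}, and we obtain it from the inequality of \citet{ES} and \citet{Ste}. Our example builds on the known instability of leave-one-out estimates for the majority rule at a tie; cf.\ \citet{KR} and \citet{NUW}.

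Section~\ref{sec:framework} recalls the procedure, then states and discusses the bound, and Section~\ref{sec:conclusions} concludes. The whole proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:dependence}, which the proof does not use, concerns dependence within periods.

\section{The calibration framework}\label{sec:framework}

\subsection{A model for the baseline data}\label{sec:model}

Under the baseline, the periods $X_i=(X_{i,1},\dots,X_{i,p})$, $i\in\mathbb N$, are i.i.d.\ with an absolutely continuous law $P$. The first $n\ge2$ are used for calibration. Coordinate $j$ is measured at time $t_j$ of the period, and has distribution function $G_j$ and $\tau$-quantile $f^{(\tau)}_j=f^{(\tau)}(t_j)$. We fix a finite set of levels $\mathcal T\subset(0,1)$ and assume the following.
\begin{enumerate}
\item[(a)] The coordinates of a period are independent.
\item[(b)] The densities are bounded away from $0$ and $\infty$ at the quantiles. We record the bounds in one number $\kappa\ge1$ such that, for all $j$, $\tau\in\mathcal T$ and $y\in\mathbb R$,
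\begin{equation}\label{eq:kappa}
\kappa^{-1}\min\big(1,|y-f_j^{(\tau)}|\big)\le |G_j(y)-\tau|\le\kappa\min\big(1,|y-f_j^{(\tau)}|\big).
\end{equation}
\item[(c)] The periodic functions $f^{(\tau)}$, $\tau\in\mathcal T$, lie in the class $\mathcal H_\beta(L)$ of functions with $\beta$ derivatives bounded by $L$.
\end{enumerate}
A finite $\kappa$ exists as soon as each $G_j$ has a finite, positive derivative at each $f_j^{(\tau)}$. If the densities lie in $[c,C]$ within distance $r\le1$ of the quantiles, then $\kappa=\max\{C,1/r,1/(cr)\}$ will do.

\subsection{The fitted quantiles and the e-process}

Let $V$ be the space of periodic splines of order $m\ge\beta$ with $d$ knots, whose spacings are $O(1/d)$. We use only that $V$ is a linear space, and the classical fact that every periodic function in $\mathcal H_\beta(L)$ is within uniform distance
\begin{equation}\label{eq:jackson}
a=C_0Ld^{-\beta}
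\end{equation}
of an element of $V$ \citep[Corollary~6.26 and Section~8.1]{Sch}. The constant $C_0$ is determined by the order and the spacing condition. The original proof uses the same estimate, with $C_0^2$ denoted by $C_\beta$.

For $k=1,\dots,n$, let $\hat f^{(\tau,-k)}$ be any minimiser over $g\in V$ of
\begin{equation}\label{eq:criterion}
\frac1{n-1}\sum_{i\le n,\,i\ne k}\ \sum_{j=1}^p h_\tau\big(X_{i,j}-g(t_j)\big),
\qquad h_\tau(x)=(\tau-1\{x<0\})x,
\end{equation}
selected without looking at $X_k$. Call an array $g=(g_j^{(\tau)})_{j\le p,\tau\in\mathcal T}$ a \emph{template}. The true and the fitted quantiles at the times $t_j$ give templates $f$ and $\hat f^{(-k)}$.

Let $Z$ be uniform on the subsets $S\subseteq\{1,\dots,p\}$ of size $s$, independent of the data. The discrepancy of $x\in\mathbb R^p$ from a template, and its average over subsets, are
\[
F_g(x,S)=\max_{\tau\in\mathcal T}\Big|\,\big|\{j\in S:x_j\le g_j^{(\tau)}\}\big|-\tau s\Big|,
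\qquad \bar F_g(x)=EF_g(x,Z).
\]
(Counting exceedances and centring at $(1-\tau)s$ gives the same $F_g$.) Set
\[
F(S)=\frac1n\sum_{k=1}^nF_{\hat f^{(-k)}}(X_k,S),
\qquad
\hat R=\frac1n\sum_{k=1}^n\bar F_{\hat f^{(-k)}}(X_k).
\]
Given $\delta>0$, the norming constant $D$ of \citet{RS} is the smallest value $F(S)$ that exceeds $\hat R+\delta$, or $1$ if that is larger. Their process is
\[
\mathscr M_t=\frac1{nD}\sum_{k=1}^n\ \min_{1\le i\le t}F_{\hat f^{(-k)}}(X_{n+i},Z),\qquad t\in\mathbb N.
\]
We only need $D$ to be a function of $X_1,\dots,X_n$ with
\begin{equation}\label{eq:D}
D\ge\max(1,\hat R+\delta).
\end{equation}
If no $F(S)$ exceeds $\hat R+\delta$, then any choice satisfying \eqref{eq:D} may be made.

\subsection{Accuracy of the calibration}

The second assertion below is Theorem~1 of \citet{RS}.

\begin{theorem}\label{thm}
Under (a)--(c), for every $\delta>0$ and $t\in\mathbb N$,
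\begin{equation}\label{eq:main}
E_P\mathscr M_t\le1+\frac{s^2}{\delta}\min\Big(\frac1{8p},\ \frac{6\kappa^2s}{\sqrt n}+16\kappa^3sa\Big).
\end{equation}
Consequently $E_P\mathscr M_t\le1+s\min(1,\omega)$, where
\[
\omega=K_1\Big(1+\frac{3s}\delta\Big)|\mathcal T|\frac{d^{1+2\beta}}{np}
+K_2\frac{s^2}{\delta\,d^\beta}+2\exp\Big(-\frac{2n\delta^2}{9s^2}\Big),
\]
with $K_1=1/18$ and $K_2=2\kappa^2+16\kappa^3C_0L$. If $n\le(48sp)^2$, then this consequence holds with $K_2=2$, under (a) alone.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\subsection{Discussion of the bound and its assumptions}

The proof shows that $\omega$ can be replaced by the smaller quantity
\begin{equation}\label{eq:omega0}
\omega_0=\frac{s}{6\delta}\,\frac{d^{2\beta}}{np}+K_2\frac{s^2}{\delta\,d^\beta}.
\end{equation}
Thus the exponential term, the factor $|\mathcal T|$ and one power of $d$ are not needed.

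Our statement differs from the printed one in two respects. Both spell out something on which the original proof relies.

First, (a) is not among the printed hypotheses. It enters the original proof where the probability that $s$ coordinates avoid a tube is written as an $s$-th power, and again where the fit is credited with $(n-1)p$ observations. Some such condition is unavoidable: by Proposition~\ref{prop} in Appendix~\ref{app:dependence}, the printed statement is false if dependence within a period is unrestricted.

Second, the printed statement lists only $\beta$ and $L$ as parameters of the constants. We read this with the density bounds and the spline constant held fixed. The original proof absorbs the density bounds into its $O$-terms, through both the probability of a tube and the variance of the regression quantiles. In Theorem~\ref{thm} they matter only if $n>(48sp)^2$, and we do not claim that they can be removed in that range. The simulations and the case study of \citet{RS} are far outside it.

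\section{Conclusions}\label{sec:conclusions}

The calibration error of the RtB e-process is controlled by the second moment of a cross-validation error. For independent high-frequency measurements this moment is small because of the averaging over subsets, and the quality of the fit plays no role. The bound $1+s^2/(8p\delta)$ therefore holds for any method of estimating the quantiles. Since monitoring data are usually auto-correlated, it would be useful to know which weak dependence conditions can take the place of (a).

\begin{appendices}

\section{Proof of Theorem~\ref{thm}}\label{app:proof}

\noindent\textbf{Reduction to a second moment}
Let $Y\sim P$ be independent of $Z$. For a fixed template $g$ put $\xi_g(x)=E\bar F_g(Y)-\bar F_g(x)$, and define
\[
H=\frac1n\sum_{k=1}^n\xi_{\hat f^{(-k)}}(X_k).
\]
Then $E[\mathscr M_1\mid X_1,\dots,X_n]=(\hat R+H)/D$, which by \eqref{eq:D} is at most $1+(H-\delta)_+$. Since $\mathscr M_t\le\mathscr M_1$ and $(x-\delta)_+\le x^2/(4\delta)$,
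\begin{equation}\label{eq:reduction}
E_P\mathscr M_t\le1+EH^2/(4\delta).
\end{equation}

\noindent\textbf{Averaging over subsets}
Let $\phi(x,S)$ depend on $x$ only through $(x_j)_{j\in S}$, and change by at most $b$ when one coordinate changes. Put $\bar\phi(x)=E\phi(x,Z)$, and let $\Delta_j$ be the change in $\bar\phi(Y)$ when $Y_j$ is replaced by an independent copy. Only subsets that contain $j$ contribute, so
\[
|\Delta_j|\le bs/p,\qquad E|\Delta_j|\le2E\big[1\{j\in Z\}\,|\phi(Y,Z)|\big].
\]
For independent coordinates, the Efron--Stein inequality states that $\Var\bar\phi(Y)\le\frac12\sum_jE\Delta_j^2$. Hence
\begin{equation}\label{eq:ES}
\Var\bar\phi(Y)\le\frac{s^2}p\min\Big(\frac{b^2}2,\ b\,E|\phi(Y,Z)|\Big).
\end{equation}
Take $\phi=F_g$ and $b=1$. As $X_k$ is independent of $\hat f^{(-k)}$, Jensen's inequality gives
\begin{equation}\label{eq:first}
EH^2\le\frac1n\sum_{k=1}^nE\,\xi_{\hat f^{(-k)}}(X_k)^2\le\frac{s^2}{2p}.
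\end{equation}
This gives the first bound in \eqref{eq:main}. For the second we compare the fitted templates with the true one, in terms of
\[
\varepsilon(g)=\max_{j,\tau}\big|G_j(g_j^{(\tau)})-\tau\big|.
\]

\noindent\textbf{Changing the template}
Fix $g$ and $S$, and write $\varepsilon=\varepsilon(g)$. We have $F_g(Y,S)=\max(A_g,-B_g)$, where $A_g$ and $B_g$ are the maximum and the minimum over $\tau$ of $|\{j\in S:Y_j\le g_j^{(\tau)}\}|-\tau s$. The variables $u_j=G_j(Y_j)$ are independent and uniform on $(0,1)$. Almost surely, both $A_g$ and $A_f$ lie between $A(u+\varepsilon)$ and $A(u-\varepsilon)$, where
\[
A(x)=\max_{\tau\in\mathcal T}\big(|\{j\in S:x_j\le\tau\}|-\tau s\big).
\]
The laws of $u_j+\varepsilon$ and $u_j-\varepsilon$ can be coupled to differ with probability at most $2\varepsilon$, and one coordinate changes $A$ by at most $1$. So
\[
E|A_g-A_f|\le EA(u-\varepsilon)-EA(u+\varepsilon)\le2s\varepsilon.
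\]
The same holds for the minima, whence $E|F_g(Y,S)-F_f(Y,S)|\le4s\varepsilon$. Now \eqref{eq:ES}, with $\phi=F_g-F_f$ and $b=2$, yields
\begin{equation}\label{eq:template}
E\big(\xi_g(Y)-\xi_f(Y)\big)^2\le8s^3\varepsilon(g)/p.
\end{equation}

\noindent\textbf{A crude bound for the fit}
Fix $k$. Let $\hat G_j$ be the empirical distribution function of the $n-1$ retained values $X_{i,j}$, and let $U=\sum_j\|\hat G_j-G_j\|_\infty$. The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Mas} states that $P(\|\hat G_j-G_j\|_\infty>x)\le2e^{-2(n-1)x^2}$. Integrating gives $E\|\hat G_j-G_j\|_\infty^2\le1/(n-1)$, so $EU\le p\sqrt{2/n}$.

Fix also $\tau$, and drop the superscripts. By \eqref{eq:jackson} there is $g\in V$ with $|g_j-f_j|\le a$ for all $j$, and then $|G_j(g_j)-\tau|\le\kappa a$. Put $v=\hat f-g$ and let $l$ maximise $|v_j|$. At $\hat f$, the one-sided derivatives of \eqref{eq:criterion} in the $j$-th fitted value are $\hat G_j(\hat f_j\pm)-\tau$. The derivative in the direction $-v$ is non-negative, so $\sum_jv_j(G_j(\hat f_j)-\tau)\le|v_l|\,U$, and therefore
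\[
\sum_{j=1}^pv_j\big(G_j(\hat f_j)-G_j(g_j)\big)\le|v_l|\,(U+p\kappa a).
\]
Every summand is non-negative because $G_j$ is monotone. Keeping only the $l$-th, we get
\[
|G_l(\hat f_l)-\tau|\le U+(p+1)\kappa a,
\]
which is also true if $v=0$. For every $j$ we have $|\hat f_j-f_j|\le|v_l|+a\le|\hat f_l-f_l|+2a$. Using both sides of \eqref{eq:kappa},
\[
|G_j(\hat f_j)-\tau|\le\kappa^2|G_l(\hat f_l)-\tau|+2\kappa a\le\kappa^2U+4p\kappa^3a.
\]
The right-hand side involves neither $j$ nor $\tau$, so
\begin{equation}\label{eq:fit}
E\,\varepsilon(\hat f^{(-k)})\le p\big(\kappa^2\sqrt{2/n}+4\kappa^3a\big).
\end{equation}

\noindent\textbf{Assembling the bound}
Write $H$ as the average of the i.i.d.\ centred variables $\xi_f(X_k)$ plus the average of the differences $(\xi_{\hat f^{(-k)}}-\xi_f)(X_k)$. Apply \eqref{eq:ES} to the first average, and Jensen's inequality, \eqref{eq:template} and \eqref{eq:fit} to the second. The factors $p$ cancel, leaving
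\[
EH^2\le\frac{s^2}{np}+16s^3\big(\kappa^2\sqrt{2/n}+4\kappa^3a\big)
\le\frac{24\kappa^2s^3}{\sqrt n}+64\kappa^3s^3a.
\]
Together with \eqref{eq:reduction} and \eqref{eq:first}, this proves \eqref{eq:main}.

Finally, $\min(x,y)\le(xy^2)^{1/3}$ and $3(xy^2)^{1/3}\le x+2y$ for $x,y\ge0$, so
\begin{equation}\label{eq:amgm}
\min\Big(\frac1{8p},\frac{6\kappa^2s}{\sqrt n}\Big)
\le\Big(\frac{9\kappa^4s^2}{2np}\Big)^{1/3}
\le\frac{d^{2\beta}}{6np}+\frac{2\kappa^2s}{d^\beta}.
\end{equation}
Thus \eqref{eq:main} gives $E_P\mathscr M_t\le1+s\omega_0\le1+s\omega$, with $\omega_0$ as in \eqref{eq:omega0}. Also $\mathscr M_t\le s$, because $D\ge1$. If $n\le(48sp)^2$, then $1/(8p)\le6s/\sqrt n$, so \eqref{eq:reduction}, \eqref{eq:first} and the numerical inequality \eqref{eq:amgm} with $\kappa=1$ give the result with $K_2=2$. \qed

\section{Discussion on dependence within periods}\label{app:dependence}

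This appendix only serves to explain why assumption (a) appears in Theorem~\ref{thm}.

\begin{remark}
Without (a), the bound $1+s\min(1,\omega)$ survives if $K_2$ may also depend on $p$ and $|\mathcal T|$. Indeed, \eqref{eq:reduction} and \eqref{eq:fit} do not use (a), and $\Var\bar F_f(Y)\le s^2$. Summing over levels gives $E|F_g(Y,S)-F_f(Y,S)|\le s|\mathcal T|\varepsilon(g)$, so the left-hand side of \eqref{eq:template} is at most $s^2|\mathcal T|\varepsilon(g)$. One finishes as above, using $n^{-1/2}\le p^{1/3}(np)^{-1/3}$.
\end{remark}

With constants that are free of $p$ and $d$, the bound can fail.

\begin{proposition}\label{prop}
Let $\mathcal T=\{1/2\}$ and $m=11\ge\beta$, with equally spaced knots and sampling times. There are $n,s,\delta,\kappa$ with the following property. For all $K_1,K_2$ there are $d$, $p$ and an absolutely continuous $P$ that satisfies (b) and (c), with $f^{(1/2)}=0$, for which $E_P\mathscr M_1>1+s\omega$.
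\end{proposition}

\begin{proof}
We arrange for the fit to follow a majority vote among the periods. Let $n$ be large and even, and put
\[
s=n,\qquad\eta=n^{-1/2}\log n,\qquad\delta=s\eta,\qquad\ell=n^{-1/5}.
\]
Below, $c>0$ and the constants in $O(\cdot)$ are absolute.

\medskip\noindent\textbf{The data}
Let $d$ be a multiple of $12$, and rescale time so that a period is $[0,d)$ and the knots are the integers. Let $B$ be the B-spline of order $11$ supported on $[0,11]$, extended with period $12$. Thus $0\le B\le1$, and $B(t)=t^{10}/10!$ on $[0,1]$.

Each period draws two independent fair signs $w=(\sigma,\zeta)$. Given these, its measurements are independent. The one at time $t$ is $\mu(t)$ plus independent $N(0,\nu^2)$ noise, where, for $t$ modulo $12$:
\begin{itemize}
\item on $I_1=(0,\ell]$, $\mu(t)$ is $2\sigma$ with probability $(1+\zeta)/4$, $-2\sigma$ with probability $1/4$, and $0$ otherwise;
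\item on $I_2=[5,5+1/n]$, $\mu(t)=\sigma B(t)$;
\item on $I_3=[11,12]$, $\mu(t)=0$;
\item elsewhere, $\mu(t)=\pm2$ with equal probabilities.
\end{itemize}
The marginals are symmetric Gaussian mixtures with centres in $[-2,2]$. So $f^{(1/2)}=0$, and (b) holds with $\kappa$ depending only on $\nu$. We will choose $\nu>0$ as a function of $n$ alone.

\medskip\noindent\textbf{The fit}
Condition on $w_1,\dots,w_n$. We use the following fact \citep[Appendix~II]{AG}: if convex functions on a Euclidean space converge pointwise in probability to a function with a unique minimiser, then their minimisers converge to it in probability. As $p\to\infty$, the rescaled criterion \eqref{eq:criterion} converges in this sense to
\[
\Lambda_\nu(g)=\sum_{i\ne k}\int_0^dE_{w_i}|\mu(t)+\nu N-g(t)|\,dt,\qquad N\sim N(0,1).
\]
This function is strictly convex, coercive, and invariant under a shift by $12$. So $\hat f^{(-k)}$ converges to its minimiser $g_k$, which has period $12$ and does not depend on $d$.

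Let $\theta_k$ be the sign of $\sum_{i\ne k}\sigma_i$. We claim that $g_k\to\theta_kB$ as $\nu\to0$. By convexity it suffices to show, for $d=12$, that $\theta_kB$ is a strict local minimiser of $\Lambda_0$. Write $g=\theta B+v$, with $|\theta|\le2$ and $v$ in the span of the other eleven B-splines. These are linearly independent on $I_3$. Deleting $v$ therefore lowers the contribution of $I_3$ by at least $c(n-1)\|v\|_\infty$. It raises that of $I_1\cup I_2$ by at most $(n-1)(\ell+1/n)\|v\|_\infty$, and it does not raise the rest, where the integrand is $\max(2,|g|)$. So deleting a non-zero $v$ strictly lowers $\Lambda_0$. Next, moving $\theta$ to $\theta_k$ gains at least $|\theta-\theta_k|\int_{I_2}B\ge c|\theta-\theta_k|/n$ on $I_2$, loses at most $n\ell^{11}|\theta-\theta_k|=n^{-6/5}|\theta-\theta_k|$ on $I_1$, and changes nothing else. This proves the claim.

\medskip\noindent\textbf{The discrepancies}
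Consider a held-out or new period with signs $w$. As $p\to\infty$, the fraction of its measurements above $\hat f^{(-k)}$ converges in probability to
\[
\pi_k(w)=\frac1{12}\int_0^{12}P_w\big(\mu(t)+\nu N>g_k(t)\big)\,dt.
\]
Differentiating $\Lambda_\nu$ along the constant functions shows that the $\pi_k(w_i)$, $i\ne k$, average to $1/2$. The integrand depends on $w$ only on $I_1\cup I_2$. On $I_1$ it tends to $\frac12-\frac14\theta_k+\frac14\theta_k\zeta1\{\sigma=\theta_k\}$ as $\nu\to0$. There are finitely many configurations of signs, so we can fix $\nu$ such that, for all of them,
\[
\pi_k(w)-\frac12=\frac{\theta_k\ell}{48}\Big(\zeta1\{\sigma=\theta_k\}-\frac1{n-1}\sum_{i\ne k}\zeta_i1\{\sigma_i=\theta_k\}\Big)+O(1/n).
\]
By Hoeffding's inequality, with probability $1-O(1/n)$ the sums $\sum\sigma_i$, $\sum\zeta_i$ and $\sum\sigma_i\zeta_i$ are all at most $n\eta$ in absolute value. We restrict attention to such signs. Given the data, the count in $F_g(x,Z)$ is hypergeometric, with standard deviation at most $\sqrt s\le s\eta$. Hence, with probability tending to $1$ as $p\to\infty$,
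\[
\frac{\hat R+H}s=\frac\ell{96}+O(\eta),\qquad
\frac{\hat R}s=\frac\ell{48}\cdot\frac{|\{k:\sigma_k=\theta_k\}|}n+O(\eta).
\]
Also with probability tending to $1$, there are $s$ times at which all baseline measurements exceed all fits, so some $F(S)$ equals $s/2>\hat R+\delta$. Some other $F(S)$ is at most the mean $\hat R$, and exchanging one index of $S$ changes $F(S)$ by at most $1$. So the calibration is well defined, and $D\le\hat R+\delta+1$.

\medskip\noindent\textbf{The expectation}
Recall that $E_P\mathscr M_1=E[(\hat R+H)/D]$, and that this ratio is non-negative. If $\sum\sigma_i\ne0$, then every $\theta_k$ is the majority sign. In that case $\hat R/s=\ell/96+O(\eta)$, and the ratio is at least $1-O(\eta/\ell)$. If $\sum\sigma_i=0$, which has probability of order $n^{-1/2}$, then $\theta_k=-\sigma_k$ for all $k$. In that case $\hat R/s=O(\eta)$, and the ratio is at least $c\ell/\eta$. For a large fixed $n$ and every multiple $d$ of $12$ we obtain
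\[
\liminf_{p\to\infty}E_P\mathscr M_1\ge1-O(n^{-3/10}\log n)+\frac{c\,n^{-1/5}}{\log n}\ge1+n^{-1/4}.
\]
On the other hand, $\lim_{d\to\infty}\lim_{p\to\infty}s\omega=2n\exp\big(-\frac29\log^2n\big)<n^{-1/4}$. It remains to take $d$ large, and then $p$ large.
\end{proof}

\end{appendices}
\end{document}
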